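\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\blkdiag}{\mathrm{blkdiag}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Ub}{U^{(\mathrm{big})}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\title{Applying Functions of\\ Symmetric Hierarchically Semiseparable Matrices:\\
Lower and Upper Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric $n\times n$ hierarchically semiseparable (HSS) matrix $A$ of bounded HSS rank, the telescopic algorithm of Casulli, Kressner and Robol approximates $f(A)$ in $\bigO(nk^2)$ operations using $k$ poles. We study how far the dependence on $k$, and thus on the accuracy $\epsilon$, can be reduced in exact arithmetic. Suppose that a method stores $s$ real numbers depending arbitrarily on $A$, and then computes $f(A)v$ with error at most $\epsilon\norm{v}_2$ by an algebraic algorithm with $T$ nonscalar operations. For the exponential, the inverse square root and the sign function, and $2^{-n}\le\epsilon\le 1/4$, we prove that $(s+n)(T+n)=\Omega(n^2\log\log\epsilon^{-1})$, already for well-conditioned tridiagonal matrices. In this model, no data-sparse format has linear cost uniformly in the accuracy. We also give an algorithm that applies a rational function with $k\le n$ simple poles to a symmetric HSS matrix of bounded HSS rank and leaf size in $\bigO(n\log^2k)$ operations, of which $\bigO(n\log k)$ are nonscalar. For these three functions on fixed spectral sets, linear storage and small $\epsilon$, the optimal number of nonscalar operations is therefore $\Theta(n\log\log\epsilon^{-1})$.
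\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric and let $f$ be a real function defined on its eigenvalues. The matrix function $f(A)$ is in general dense, even if $A$ is tridiagonal. For large $n$ one therefore looks for a compressed approximation that is cheap to construct and to multiply by vectors. Hierarchically semiseparable (HSS) matrices suit this purpose, because a rational function of degree $k$ increases the HSS rank by a factor of at most $k$.

Casulli, Kressner and Robol~\cite{CKR}, improving on a divide-and-conquer method~\cite{CKM}, compute such an approximation in $\bigO(nk^2r^2)$ operations from a telescopic decomposition of $A$. Here $r$ is the HSS rank and $k$ the number of poles. For bounded $r$, they obtain the exponential of a negative semidefinite matrix to accuracy $\epsilon$ in $\bigO(n(\log\log n+\log\epsilon^{-1})^2)$ operations. For the inverse square root, with fixed absolute accuracy and polynomially bounded $\norm{A}_2$ and $\norm{A^{-1}}_2$, their bound is $\bigO(n\log^4n)$.

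If only products $f(A)v$ are required, two other bounds are known for bounded $r$. A partial fraction expansion leads to $k$ shifted linear systems and $\bigO(nk)$ operations; see, e.g.,~\cite{BEG}. Fast polynomial arithmetic gives $n(\log n)^{\bigO(1)}$ operations for polynomials of degree up to $n$ in tridiagonal and quasiseparable matrices~\cite{DHR,DeSa}. Much less is known about lower bounds. Bounds on off-diagonal ranks constrain only formats built from low-rank blocks. Bounds on the number of products with $A$, such as those in~\cite{DEM}, do not apply to a tridiagonal matrix, which is determined by three such products. We are not aware of an earlier result that excludes an $\bigO(n)$ algorithm for $A^{-1/2}v$ whose constant is independent of the accuracy, as is available for $A^{-1}v$.

Our main result is a lower bound that is not tied to a format. A method may store any $s$ real numbers that depend on $A$, and the work needed to find them is not counted. It must then approximate $f(A)v$ by arithmetic operations, comparisons and roots of polynomials. Linear operations with constant coefficients are free, and $T$ counts the remaining, \emph{nonscalar}, operations. For the exponential, a class of Markov functions containing $x^{-1/2}$, and the sign function, we show that
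\begin{equation}\label{eq:intro}
 (s+n)(T+n)\ \ge\ c\,n^2\log\log\epsilon^{-1},\qquad 2^{-n}\le\epsilon\le 1/4.
\end{equation}
This holds for tridiagonal matrices with spectrum in a fixed interval (two intervals for the sign function), and $c>0$ depends only on $f$ and this set.

For $s=\bigO(n)$, the bound~\eqref{eq:intro} is attained up to a constant. We show this with an algorithm that, for bounded HSS rank and leaf size, replaces the factor $k^2$ of~\cite{CKR} by $\log^2k$, and by $\log k$ if only nonscalar operations are counted. It produces a factored form of the approximation, not an HSS matrix with dense generators. The two bounds quoted from~\cite{CKR} become $\bigO(n(\log\log\epsilon^{-1})^2)$ and $\bigO(n(\log\log n)^2)$. All results are asymptotic and concern exact arithmetic. We make no claim about numerical stability.

Both proofs build on earlier ideas. The algorithm follows the resolvent recursion of De Sa et al.~\cite{DeSa} on clusters of size below $k$, and then switches to the poles. A doubly logarithmic dependence on the accuracy is known for multipoint evaluation and multipole algorithms~\cite{PRT}. The lower bound is a version of Strassen's degree bound~\cite{Strassen}, in a model close to that of Ben-Or~\cite{BenOr}. As in Sch\"onhage's proof of that bound~\cite{Schoenhage}, we count linearly independent polynomials in the outputs. Shoup and Smolensky~\cite{SS} used such a count to allow free preprocessing, for exact polynomial evaluation by circuits of limited depth. Our argument has no depth restriction and tolerates errors that do not decrease with $n$. It rests on a family of tridiagonal matrices whose images under $f$ reveal many powers of their diagonal entries.

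Section~\ref{sec:hss} recalls telescopic decompositions, and Section~\ref{sec:upper} describes the algorithm. Section~\ref{sec:lower} proves the lower bound for analytic functions, in terms of a Hankel matrix of Taylor coefficients. Section~\ref{sec:functions} combines the two bounds for the functions considered in~\cite{CKR}. From now on, $\norm{\cdot}$ is the Euclidean or spectral norm, and logarithms in complexity bounds have base $2$.

\section{Telescopic decompositions}\label{sec:hss}

A \emph{cluster tree} of depth $L$ is a perfect binary tree whose nodes are sets of consecutive indices. The root is $\gamma=\{1,\dots,n\}$, and the children of a node partition it. We write $A_\tau$ for the principal submatrix of $A$, and $v_\tau$ for the subvector of $v$, belonging to a node $\tau$.

A symmetric matrix of HSS rank $r$ has a \emph{standard symmetric telescopic decomposition} $\{U_\tau,D_\tau\}$ of rank $r$; see~\cite[Proposition~4.2 and Section~4.4]{CKR}. We use only the following properties. For a leaf $\tau$, we have $D_\tau=A_\tau$ and $\Ub_\tau:=U_\tau\in\R^{|\tau|\times r}$. If $\tau$ has children $\alpha,\beta$, then $D_\tau\in\R^{2r\times2r}$ is symmetric, $U_\tau\in\R^{2r\times r}$, and
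\begin{equation}\label{eq:tel}
 A_\tau=\blkdiag(A_\alpha,A_\beta)+\boldsymbol U D_\tau\boldsymbol U^T,\qquad
 \Ub_\tau=\boldsymbol U U_\tau,\qquad
 \boldsymbol U:=\blkdiag(\Ub_\alpha,\Ub_\beta).
\end{equation}
At the root we set $U_\gamma=0$.

We assume that each leaf has between $r$ and $2r$ indices, so that $2^Lr\le n$. Some restriction of this kind is needed: the unstructured leaves of size about $kr$ allowed in~\cite{CKR} already contain about $nkr$ entries. A symmetric tridiagonal matrix has such a decomposition with $r=2$, where $\Ub_\tau$ consists of the first and the last coordinate vector. It can be read off without computation.

\section{Applying rational functions of HSS matrices}\label{sec:upper}

In this section, we consider
\begin{equation}\label{eq:rho}
 \rho(x)=c_0+\sum_{j=1}^k\frac{c_j}{\xi_j-x},\qquad 2\le k\le n,
\end{equation}
with given coefficients and distinct poles $\xi_j\in\C\setminus[\lambda_{\min}(A),\lambda_{\max}(A)]$. By interlacing, no point $z$ outside this interval is an eigenvalue of any $A_\tau$. For such $z$ and $v\in\R^n$, let $G_\tau(z)=(zI-A_\tau)^{-1}$ and
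\[
 \chi_\tau=\det(zI-A_\tau),\quad
 S_\tau=(\Ub_\tau)^TG_\tau\Ub_\tau,\quad
 w_\tau=(\Ub_\tau)^TG_\tau v_\tau,\quad
 g_\tau=v_\tau^TG_\tau v_\tau.
\]
The following form of the Woodbury identity relates these functions on consecutive levels.

\begin{proposition}\label{prop:merge}
Let $\tau$ have children $\alpha,\beta$, and set $S=\blkdiag(S_\alpha,S_\beta)$ and $\hat w_\tau=[w_\alpha^T,w_\beta^T]^T$. Then $X_\tau:=(I-SD_\tau)^{-1}$ exists, $D_\tau X_\tau$ is symmetric, and
\begin{align}
 \chi_\tau&=\chi_\alpha\chi_\beta\det(I-SD_\tau), &
 S_\tau&=U_\tau^TX_\tau SU_\tau,\label{eq:merge1}\\
 w_\tau&=U_\tau^TX_\tau\hat w_\tau, &
 g_\tau&=g_\alpha+g_\beta+\hat w_\tau^TD_\tau X_\tau\hat w_\tau.\label{eq:merge2}
\end{align}
\end{proposition}
\begin{proof}
With $G=\blkdiag(G_\alpha,G_\beta)$, relation~\eqref{eq:tel} gives $zI-A_\tau=G^{-1}(I-G\boldsymbol UD_\tau\boldsymbol U^T)$. Taking determinants proves the first formula and the existence of $X_\tau$. We also have
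\[
 G_\tau=G+G\boldsymbol UD_\tau\boldsymbol U^TG_\tau .
\]
Multiplying by $\boldsymbol U^T$ yields $\boldsymbol U^TG_\tau=X_\tau\boldsymbol U^TG$, and hence the formulas for $S_\tau$ and $w_\tau$. Substituting this back and using $G=G^T$ gives the formula for $g_\tau$. Finally, $D_\tau(I-SD_\tau)^{-1}=(I-D_\tau S)^{-1}D_\tau$ shows symmetry.
\end{proof}

Running this recursion at every pole costs of the order of $nk$ operations. On a cluster with fewer than $k$ indices, however, the functions involved have degree less than $k$, and fewer samples determine them.

Let $N_0$ be the smallest power of two larger than $2r$, and let $N_h=2^hN_0$. A node $\tau$ of height $h$, that is, of depth $L-h$, satisfies $|\tau|<N_h$. We sample its functions on
\[
 Z_h:=\begin{cases}
 \{2\mathrm i+\zeta:\ \zeta^{N_h}=1\}&\text{if }N_h<k,\\
 \{\xi_1,\dots,\xi_k\}&\text{otherwise.}
 \end{cases}
\]
The points in the first case are not real. Because $k\le n<N_L$, the root uses the poles.

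Let $E_h$ be the matrix that maps values on $Z_{h-1}$ to the values of their interpolating polynomial on $Z_h$. It does not depend on $A$. For a node $\alpha$ of height $h-1$, we have
\begin{equation}\label{eq:transfer}
 \chi_\alpha|_{Z_h}=E_h\,\chi_\alpha|_{Z_{h-1}},\qquad
 \varphi|_{Z_h}=\mathcal E_\alpha\,\varphi|_{Z_{h-1}},\qquad
 \mathcal E_\alpha:=\diag(\chi_\alpha|_{Z_h})^{-1}E_h\,\diag(\chi_\alpha|_{Z_{h-1}}),
\end{equation}
where $\varphi$ is $g_\alpha$ or any entry of $S_\alpha$ or $w_\alpha$. Indeed, if $N_{h-1}<k$, then $\chi_\alpha$ and $\chi_\alpha\varphi$ are polynomials of degree at most $|\alpha|<|Z_{h-1}|$, by Cramer's rule. Otherwise $Z_h=Z_{h-1}$ and $E_h=I$.

We now pass the coefficients of $\rho$ down the tree. Set $\boldsymbol c_\gamma=[c_1,\dots,c_k]^T$, and $\boldsymbol c_\alpha=\mathcal E_\alpha^T\boldsymbol c_\tau$ for each child $\alpha$ of $\tau$. If $\tau$ has height $h\ge1$, then~\eqref{eq:merge2} and~\eqref{eq:transfer} give
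\[
 \boldsymbol c_\tau^Tg_\tau|_{Z_h}
 =\boldsymbol c_\alpha^Tg_\alpha|_{Z_{h-1}}+\boldsymbol c_\beta^Tg_\beta|_{Z_{h-1}}
 +\sum_{z\in Z_h}\boldsymbol c_\tau(z)\,\hat w_\tau(z)^TD_\tau X_\tau(z)\hat w_\tau(z).
\]
At the root, the left-hand side equals $v^T(\rho(A)-c_0I)v$.

Let $\mathcal W$ be the linear map that sends $v$ to the list of all $v_\tau$, for leaves $\tau$, and all $\hat w_\tau(z)$, for nodes $\tau$ of height $h\ge 1$ and $z\in Z_h$. Let $\mathcal C$ be the block diagonal matrix with the corresponding blocks $\sum_{z\in Z_0}\boldsymbol c_\tau(z)G_\tau(z)$ and $\boldsymbol c_\tau(z)D_\tau X_\tau(z)$. Summing the last identity over the tree shows that $\rho(A)-c_0I$ and $\mathcal W^T\mathcal C\mathcal W$ have the same quadratic form. Both matrices are symmetric, so
\begin{equation}\label{eq:factor}
 \rho(A)=c_0I+\mathcal W^T\mathcal C\,\mathcal W.
\end{equation}
Algorithm~\ref{alg} constructs and applies this factorization.

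\begin{algorithm}
\begin{algorithmic}
\Require decomposition $\{U_\tau,D_\tau\}$ of $A$, function $\rho$ as in~\eqref{eq:rho}, vector $v$
\Ensure $y=\rho(A)v$
\State Compute $\chi_\tau,G_\tau,S_\tau$ on $Z_0$ for each leaf $\tau$ \Comment{setup}
\For{$h=1,\dots,L$ and each node $\tau$ of height $h$}
\State Transfer $\chi$ and $S$ of both children to $Z_h$ by~\eqref{eq:transfer}
\State Compute $X_\tau,\chi_\tau,S_\tau$ on $Z_h$ by~\eqref{eq:merge1}
\EndFor
\State Compute all $\boldsymbol c_\tau$, starting from the root, and form $\mathcal C$
\State Compute $w_\tau$ on $Z_0$ for each leaf $\tau$ \Comment{product}
\For{$h=1,\dots,L$ and each node $\tau$ of height $h$}
\State Compute $\hat w_\tau$ and $w_\tau$ on $Z_h$ by~\eqref{eq:transfer} and~\eqref{eq:merge2}
\EndFor
\State $y\gets c_0v+\mathcal W^T(\mathcal C(\mathcal Wv))$
\end{algorithmic}
\caption{Computation of $\rho(A)v$ for a symmetric HSS matrix $A$.}\label{alg}
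\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $A$ be given by a standard symmetric telescopic decomposition of rank $r$ with leaves of size between $r$ and $2r$, and let $\rho$ be as in~\eqref{eq:rho}. In exact arithmetic, the setup in Algorithm~\ref{alg} takes $\bigO(nr^3\log k+nr^2\log^2k)$ operations, and each product takes $\bigO(nr^2\log k+nr\log^2k)$ operations. Apart from additions and multiplications by constants independent of $A$ and $v$, the counts are $\bigO(nr^3\log k)$ and $\bigO(nr^2\log k)$.
\end{theorem}
\begin{proof}
At height $h$ there are $2^{L-h}\min\{N_h,k\}\le2^LN_0\le4n$ pairs of a node and a sample point. At most $\log k$ heights satisfy $N_h<k$, and from then on the number of pairs halves at each level. So there are $\bigO(n\log k)$ pairs in total. Excluding products with $E_h$ and $E_h^T$, each pair costs $\bigO(r^3)$ operations in the setup and $\bigO(r^2)$ in the computation of $\mathcal C\mathcal Wv$.

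If $N_h<k$, then $E_h$ is applied by two FFTs in $\bigO(N_h\log k)$ operations. If $N_{h-1}<k\le N_h$, it is applied by an FFT and fast multipoint evaluation in $\bigO(k\log^2k)$ operations~\cite{BCS}. This second case occurs for at most one $h$, and involves $2^{L-h+1}\le8n/k$ children. For larger $h$, we have $E_h=I$. Transferring one scalar function at every node thus costs $\bigO(n\log^2k)$ linear operations with constant coefficients. The setup needs $\bigO(r^2)$ transfers per node, and a product needs $\bigO(r)$.

Finally, $E_h^T$ and $\mathcal W^T$ are applied by reversing and transposing the steps for $E_h$ and $\mathcal W$, at the same asymptotic cost. Complex arithmetic costs a constant factor.
\end{proof}

\section{Lower bounds for storage and time}\label{sec:lower}

\subsection{The model of computation}

An \emph{algebraic algorithm} is a finite binary tree of instructions acting on real inputs. Below, $\ell_1,\ell_2,\dots$ denote affine functions, with constant real coefficients, of the inputs and all earlier results. Forming them is free. The instructions are:
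\begin{enumerate}
\item compute $\ell_1\ell_2$ or $1/\ell_1$, at cost $1$;
\item branch according to whether $\ell_1>0$, at cost $1$;
\item compute a real root, selected by any rule, of $t^e+\ell_1t^{e-1}+\dots+\ell_e$ with $e\ge2$, at cost $\log e$.
\end{enumerate}
The outputs are again such affine functions. The total cost of a run is its number of \emph{nonscalar operations}. Square roots, pivoting and exact spectral decompositions of symmetric matrices can all be expressed in this model. Rounding to integers and data-dependent addressing are available only through branching.

\begin{definition}\label{def:method}
Let $\E\subseteq\R$, $f:\E\to\R$ and $\epsilon\ge0$. An \emph{$(s,T)$-method} of order $n$ and accuracy $\epsilon$ for $f$ on $\E$ consists of an arbitrary map $A\mapsto\theta(A)\in\R^s$ and an algebraic algorithm with the following property. For every symmetric tridiagonal $A\in\R^{n\times n}$ with spectrum in $\E$ and every $v\in\R^n$, the algorithm, given $\theta(A)$ and $v$, uses at most $T$ nonscalar operations and returns $y$ with $\norm{y-f(A)v}\le\epsilon\norm v$.
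\end{definition}

The map and the algorithm may depend on $n$, $f$, $\E$ and $\epsilon$. Work space is not included in $s$, and stored numbers may be used any number of times.

The algorithm of~\cite{CKR} fits this definition in two ways. One can store its output, which gives $s,T=\bigO(nk)$. Alternatively, one can store $A$ together with the $\bigO(n)$ values of $f$ at the eigenvalues of the small matrices that it forms, and count everything else in $T$. More generally, $s=\bigO(n)$ covers every algebraic algorithm that may also make $\bigO(n)$ free calls to arbitrary real-valued functions of $A$.

We need two results on an affine algebraic set $V$ over $\C$; see also~\cite{Sombra} for both.
\begin{itemize}
\item \emph{B\'ezout's inequality}~\cite{Heintz}. If $V$ is defined by nonconstant polynomials, the sum of the degrees of its irreducible components is at most the product of the degrees of these polynomials.
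\item \emph{Chardin's bound}~\cite{Chardin}, applied to the projective closure. If $V$ is irreducible of dimension $e$, the restrictions to $V$ of the polynomials of degree at most $\Delta$ form a space of dimension at most $\deg V\cdot\binom{\Delta+e}{e}$.
\end{itemize}

\begin{lemma}\label{lem:hilbert}
Consider a set of inputs in $\R^s$ on which an algebraic algorithm follows one path, of cost at most $T$. As functions on this set, the polynomials of degree at most $\Delta$ in the outputs span a space of dimension at most $2^T\binom{\Delta+s}{s}$.
\end{lemma}
\begin{proof}
Introduce a variable for each input and for each result $t$ on the path. Impose the equation $t=\ell_1\ell_2$, $t\ell_1=1$ or $t^e+\ell_1t^{e-1}+\dots+\ell_e=0$ for each result, and ignore the branching conditions. The resulting algebraic set $V$ contains all runs under consideration. Each equation has finitely many solutions $t$ once the earlier variables are fixed. Thus $V$ has finite fibers over $\C^s$, and its components have dimension at most $s$. The product of the degrees of the equations is at most $2^T$. Since the outputs are affine in the variables, summing Chardin's bound over the components proves the claim.
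\end{proof}

Errors will be handled by a variant of the fact that a perturbed identity matrix has large rank; see~\cite{Alon}.

\begin{lemma}\label{lem:rank}
Let $\{e_x:x\in X\}$ be finitely many orthonormal vectors, and let $u_x\ne0$ satisfy $(e_x^Tu_x)^2\ge\eta\norm{u_x}^2$. Then the vectors $u_x$ span a space of dimension at least $\eta|X|$.
\end{lemma}
\begin{proof}
The orthogonal projector $P$ onto the span satisfies $\mathrm{trace}(P)\ge\sum_x\norm{Pe_x}^2\ge\eta|X|$.
\end{proof}

\subsection{A family of tridiagonal matrices}

For the rest of this section, let $f$ be real analytic at an interior point $\lambda$ of $\E$. Choose $R\ge1$ such that $[\lambda-1/R,\lambda+1/R]\subseteq\E$ and
\[
 f(\lambda+t)=\sum_{j\ge0}f_jt^j\quad(|t|<1/R),\qquad |f_j|\le R^j\quad(j\ge1).
\]
Let $M\ge4$ be such that the Hankel matrix $H_M:=[f_{l+j+1}]_{l,j=0}^{M-1}$ is invertible, and set
\begin{equation}\label{eq:Lambda}
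 \Lambda=\Lambda_M:=\max\big\{(4R)^{M^3},\norm{H_M^{-1}}\big\},\qquad
 \omega_i:=\Lambda^{M^2+i},\qquad \delta:=\Lambda^{-3M^3}.
\end{equation}
Indices now start at $0$. Let $J\in\R^{M\times M}$ have ones on the first sub- and superdiagonal and zeros elsewhere. For $x\in[0,1]^M$, define
\[
 K(x):=\begin{bmatrix}J+\diag(\omega_ix_i)&e_0e_0^T\\ e_0e_0^T&J\end{bmatrix},
 \qquad A(x):=\lambda I+\delta K(x).
\]
Reversing the first $M$ indices makes $A(x)$ tridiagonal, and we leave this fixed permutation implicit. We have $R\norm{K(x)}\le\Lambda^{2M^2}$ and hence $\delta R\norm{K(x)}\le1/2$. In particular, the spectrum of $A(x)$ lies in $\E$.

The next result shows that products of $f(A(x))$ with fixed vectors reveal powers of all the parameters at once.

\begin{proposition}\label{prop:powers}
There are nonzero vectors $v_0,\dots,v_{M-1}\in\R^{2M}$, independent of $x$, with the following property. If $x\in[0,1]^M$ and $\norm{y-f(A(x))v_l}\le\Lambda^{-7M^4}\norm{v_l}$, then
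\[
 \big|\omega_i^{\,i-l}y_i-x_i^{\,l-i}\big|\le2^{-M^3}\qquad\text{for }0\le i<l.
\]
\end{proposition}
\begin{proof}
Write $K=K(x)$, and denote the blocks of a $2M\times2M$ matrix by the subscripts $1,2$. Set $a_l=(K^l)_{11}e_0$ and $b_j=J^je_0$. From $(K^{e+1})_{12}=a_ee_0^T+(K^e)_{12}J$ we obtain $(K^{e+1})_{12}=\sum_{l+j=e}a_lb_j^T$, and therefore
\begin{equation}\label{eq:series}
 f(A(x))_{12}=\sum_{l,j\ge0}f_{l+j+1}\delta^{l+j+1}a_lb_j^T.
\end{equation}
The series converges absolutely. We first recover $a_0,\dots,a_{M-1}$ from it.

The matrix $Q=[b_0,\dots,b_{M-1}]$ is unit upper triangular, and $\norm{b_j}\le2^j$. Hence $\norm Q\le2^M$ and $\norm{Q^{-1}}\le\norm Q^{M-1}\le2^{M^2}$. With $\Sigma=\diag(1,\delta,\dots,\delta^{M-1})$, define for all $l\ge0$
\[
 h_l^T:=\sum_{j\ge0}f_{l+j+1}\delta^jb_j^TQ^{-T}\Sigma^{-1}.
\]
These vectors do not depend on $x$. The terms with $j<M$ sum to $[f_{l+1},\dots,f_{l+M}]$. The other terms have total norm at most
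\[
 R^{l+1}2^{M^2}\delta^{1-M}\sum_{j\ge M}(2R\delta)^j
 \le 2^{M^2+M+1}R^{l+M+1}\delta\le R^l\Lambda\delta .
\]
It follows that $\norm{h_l}\le\Lambda R^l$. Moreover, the matrix $\tilde H$ with rows $h_0^T,\dots,h_{M-1}^T$ satisfies $\norm{\tilde H-H_M}\le\Lambda^2\delta\le1/(2\Lambda)$. So $\tilde H$ is invertible and $\norm{\tilde H^{-1}}\le2\Lambda$. Set
\[
 V:=\delta^{-1}Q^{-T}\Sigma^{-1}\tilde H^{-1}\Sigma^{-1},\qquad
 v_l:=\begin{bmatrix}0\\ Ve_l\end{bmatrix}.
\]
Then $V$ is invertible and $\norm V\le2^{M^2+1}\Lambda\delta^{1-2M}\le\delta^{-2M}=\Lambda^{6M^4}$. Because $h_l^T\tilde H^{-1}=e_l^T$ for $l<M$, equation~\eqref{eq:series} gives
\[
 f(A(x))_{12}V=[a_0,\dots,a_{M-1}]+\sum_{l\ge M}\delta^la_lh_l^T\tilde H^{-1}\Sigma^{-1}.
\]
The last sum has norm at most
\[
 2\Lambda^2\delta^{1-M}\sum_{l\ge M}(\delta R\norm K)^l\le4\Lambda^2\delta\,(R\norm K)^M\le4\Lambda^{2-M^3}.
\]
For $y$ as in the statement and $i<l<M$, we conclude that
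\begin{equation}\label{eq:krylov}
 |y_i-(a_l)_i|\le\Lambda^{-M^4}+4\Lambda^{2-M^3}\le1/\Lambda.
\end{equation}

It remains to estimate $(a_l)_i=(K^l)_{i,0}$. This is a sum over at most $3^l$ walks of length $l$ from $0$ to $i$. Each step either moves to a neighbor, with factor $1$, or stays in place, with the diagonal entry of $K$ as factor. The walk that goes directly to $i$ and then stays there contributes $(\omega_ix_i)^{l-i}$. Any other walk with $l-i$ stays visits only $0,\dots,i$ and stays at least once at an index below $i$. It contributes at most $\omega_i^{l-i}/\Lambda$. A walk with fewer stays contributes at most
\[
 \Lambda^{(M^2+M)(l-i-1)}\le\Lambda^{M^2(l-i)-1}\le\omega_i^{l-i}/\Lambda .
\]
Together with~\eqref{eq:krylov}, this bounds the error in the statement by $(3^l+1)/\Lambda$. This is at most $2^{-M^3}$ because $\Lambda\ge2^{2M^3}$.
\end{proof}

\subsection{The trade-off}

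We now place many independent matrices $A(x)$ on a block diagonal and multiply by $p+1$ vectors. The outputs generate a space of polynomials whose dimension grows exponentially with $pn$. All runs share the same $s$ stored numbers, so these cannot account for this growth once $pn$ is a large multiple of $s$.

\begin{theorem}\label{thm:lower}
Let $f$ be real analytic at an interior point of $\E$. Let $M\ge4$ be such that $H_M$ is invertible, and let $\Lambda_M$ be as in~\eqref{eq:Lambda}. If $n\ge2M$ and $0\le\epsilon\le\Lambda_M^{-8M^4}$, then every $(s,T)$-method of order $n$ and accuracy $\epsilon$ for $f$ on $\E$ satisfies
\[
 (s+n)(T+n)\ \ge\ 10^{-4}\,n^2\log M.
\]
\end{theorem}
\begin{proof}
Set
\[
 m=\lfloor M/2\rfloor,\quad N=\lfloor n/(2M)\rfloor,\quad d=m\lceil N/2\rceil,\quad
 p=\lfloor2s/d\rfloor+1,\quad B=\lfloor m^{1/p}\rfloor .
\]
Then $N\le d$ and $s\le pd/2$. Since $m\ge M/3$ and $N\ge n/(4M)$, we also have $d\ge n/24$. We will prove that
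\begin{equation}\label{eq:goal}
 \log B\le 8T/d+8.
\end{equation}
This suffices, because $M\le4m\le4(2B)^p$ then gives
\[
 \log M\le p\,(8T/d+11)\le(48s/n+1)(192T/n+11)\le10^4(s+n)(T+n)/n^2.
\]
For $B=1$, inequality~\eqref{eq:goal} is trivial. Let $B\ge2$, and define
\[
 q=B^p\le m,\qquad \mathcal G=\{1/q,2/q,\dots,1\},\qquad
 l_0=m,\qquad l_j=m+B^{j-1}\quad(1\le j\le p).
\]
Note that $m\le l_j\le 3m/2\le M-1$ and $p(B-1)\le q$.

\medskip\noindent
\emph{Step 1: test matrices.}
Consider all matrices
\[
 A=\blkdiag\big(A(x^{(1)}),\dots,A(x^{(N)}),\lambda I_{n-2MN}\big)
\]
in which the first $m$ entries of each $x^{(\nu)}$ belong to $\mathcal G$ and the others are zero. For each of them, run the algorithm on $\theta(A)$ and the $p+1$ vectors $[v_{l_j}^T,\dots,v_{l_j}^T,0]^T$, $0\le j\le p$. These vectors are constants. The runs together therefore form one algebraic algorithm with $s$ inputs and cost at most $(p+1)T$. On the test matrices it follows at most $2^{(p+1)T}$ different paths.

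Let $\epsilon_{\nu j}\norm{v_{l_j}}$ be the norm of the error of run $j$ in block $\nu$. Definition~\ref{def:method} gives $\sum_{\nu,j}\epsilon_{\nu j}^2\le(p+1)N\epsilon^2$. Hence there are $\lceil N/2\rceil$ blocks, which we call \emph{accurate}, such that
\[
 \epsilon_{\nu j}\le\sqrt{2(p+1)}\,\epsilon\le\Lambda^{-7M^4}\qquad\text{for all }j.
\]
Label each test matrix by its path and by one such set of blocks. Some label is shared by a fraction of at least $2^{-(p+1)T-N}$ of the test matrices. By averaging, the parameters outside the accurate blocks can be fixed without lowering this fraction. The remaining $d$ parameters then range over a set
\begin{equation}\label{eq:X}
 X\subseteq\mathcal G^d,\qquad |X|\ge2^{-(p+1)T-N}B^{pd},
\end{equation}
on which the path and the accurate blocks are fixed. Consider one of these parameters, with position $i<m$ in its block and value $t\in\mathcal G$. By Proposition~\ref{prop:powers}, constant multiples $Y_0,\dots,Y_p$ of $p+1$ fixed outputs satisfy
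\begin{equation}\label{eq:Y}
 |Y_j-t^{\,l_j-i}|\le2^{-M^3},\qquad 0\le j\le p.
\end{equation}

\noindent
\emph{Step 2: identifying one parameter.}
Write $\kappa\in\{0,\dots,q-1\}$ as $\kappa=\sum_{j=1}^p\kappa_jB^{j-1}$ with $0\le\kappa_j<B$. The monomial
\[
 Y^{[\kappa]}:=\prod_{j=1}^pY_j^{\kappa_j}Y_0^{B-1-\kappa_j}
\]
has degree $p(B-1)\le m$. At the exact values $Y_j=t^{\,l_j-i}$ it equals $t^{\sigma+\kappa}$, where $\sigma=p(B-1)(m-i)\le m^2$. For $g\in\mathcal G$, let $\sum_\kappa c_{g\kappa}t^\kappa$ be the Lagrange polynomial that is $1$ at $g$ and $0$ on the rest of $\mathcal G$. Define
\[
 \phi_g(Y):=g^{-\sigma}\sum_{\kappa=0}^{q-1}c_{g\kappa}Y^{[\kappa]}.
\]
At the exact values, $(\phi_g(Y))_{g\in\mathcal G}$ is the coordinate vector $e_t\in\R^{\mathcal G}$.

The product formula for Lagrange polynomials gives $\sum_\kappa|c_{g\kappa}|\le(2q)^q$. So the absolute values of the coefficients of $\phi_g$ sum to at most $q^\sigma(2q)^q\le M^{M^2}$. The exact values lie in $[0,1]$, and thus the perturbation~\eqref{eq:Y} changes each monomial by at most $(1+2^{-M^3})^m-1\le2^{m-M^3}$. Consequently,
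\[
 \big\lVert(\phi_g(Y))_{g\in\mathcal G}-e_t\big\rVert\le\sqrt q\,M^{M^2}2^{m-M^3}\le M^{M^2}2^{M-M^3}\le1/2 .
\]
In particular, the squared cosine of the angle between these two vectors is at least $1/2$.

\medskip\noindent
\emph{Step 3: comparing dimensions.}
For $x\in X$, let $u_x\in\R^{\mathcal G^d}$ be the Kronecker product of the $d$ vectors from Step~2, one for each parameter. Cosines multiply under Kronecker products, so $(e_x^Tu_x)^2\ge2^{-d}\norm{u_x}^2$. By Lemma~\ref{lem:rank}, the matrix with rows $u_x^T$, $x\in X$, has rank at least $2^{-d}|X|$.

On the other hand, each column of this matrix lists the values on $X$ of a fixed polynomial in the outputs, of degree at most $\Delta=p(B-1)d$. By Lemma~\ref{lem:hilbert}, the rank is at most $2^{(p+1)T}\binom{\Delta+s}{s}$. Since $\Delta+s\le pBd$ and $s\le pd/2$, the binomial theorem gives
\[
 \binom{\Delta+s}{s}\le B^s(1+1/B)^{\Delta+s}\le B^{pd/2}\,4^{pd}.
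\]
Combining the two rank bounds with~\eqref{eq:X} and taking logarithms, we obtain
\[
 \tfrac12\,pd\log B\le2(p+1)T+N+d+2pd\le4p\,(T+d).
\]
This is~\eqref{eq:goal}.
\end{proof}

The accuracy required in Theorem~\ref{thm:lower} does not depend on $n$. The bound is also not caused by the cost of evaluating $f$ at scalars: for diagonal matrices, storing the values of $f$ gives $s=T=n$.

\section{Complexity for specific functions}\label{sec:functions}

Recall that a \emph{Markov function} has the form $f(z)=\int(z-x)^{-1}\,\mathrm d\mu(x)$ with a positive measure $\mu$. We assume that $\mu$ is supported in $(-\infty,0]$ and that the integral converges for $z>0$.

\begin{theorem}\label{thm:main}
Let $0<a<b$, and consider one of the following cases:
\begin{enumerate}
\item $f=\exp$, and $\E\subseteq(-\infty,0]$ is an interval of positive, possibly infinite, length;
\item $\E=[a,b]$, and $f$ is a Markov function whose measure dominates a positive multiple of Lebesgue measure on some interval of positive length, such as $z^{-1/2}$ or $\ln(1+z)/z$;
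\item $f=\mathrm{sign}$ and $\E=[-b,-a]\cup[a,b]$.
\end{enumerate}
There are $c,C>0$, depending only on $f$ and $\E$, such that the following holds for $n\ge2$ and $2^{-n}\le\epsilon\le1/4$. Every $(s,T)$-method of order $n$ and accuracy $\epsilon$ satisfies
\[
 (s+n)(T+n)\ge c\,n^2\log\log\epsilon^{-1}.
\]
Conversely, there is such a method with $s=2n-1$ and $T\le Cn\log\log\epsilon^{-1}$, which uses at most $Cn(\log\log\epsilon^{-1})^2$ operations in total.
\end{theorem}

For $s=\bigO(n)$ and sufficiently small $\epsilon\ge2^{-n}$, the optimal $T$ is therefore $\Theta(n\log\log\epsilon^{-1})$. Without a restriction on storage, the theorem gives $s+T=\Omega\big(n\sqrt{\log\log\epsilon^{-1}}\big)$ in the same range.

\begin{proof}
In Sections~\ref{sec:exp} and~\ref{sec:markov} we verify two properties for Cases 1 and 2, at a fixed interior point $\lambda$ of $\E$:
\begin{itemize}
\item[(H)] every $H_M$ is invertible, and $\norm{H_M^{-1}}\le2^{\bigO(M^3)}$;
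\item[(R)] some rational function with $k=\bigO(\log\epsilon^{-1})$ simple finite poles, outside the convex hull of $\E$, and no pole at infinity approximates $f$ on $\E$ within $\epsilon$.
\end{itemize}
By (H), we have $\Lambda_M\le2^{C_1M^3}$ for some $C_1\ge1$. Choose $M=\lfloor(\log\epsilon^{-1}/(8C_1))^{1/7}\rfloor$. If $\epsilon$ is below a suitable constant, then $M\ge4$, $2M\le M^7\le n$ and $\log M\ge\frac18\log\log\epsilon^{-1}$, and Theorem~\ref{thm:lower} gives the lower bound. For larger $\epsilon$, it follows from $(s+n)(T+n)\ge n^2$ after decreasing $c$.

For the upper bound, store the entries of $A$, run all of Algorithm~\ref{alg} with the function from (R), and return the real part. Theorem~\ref{thm:upper} with $r=2$ gives the stated counts. If $k>n$, we first replace $A$ by a block diagonal matrix of copies of $A$. A bounded number of copies suffices, since $k=\bigO(n)$.

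Case 3 is reduced to Case 2 in Section~\ref{sec:sign}.
\end{proof}

\subsection{Exponential function}\label{sec:exp}

Here $H_M=e^\lambda\hat H$, where
\[
 \hat H_{lj}=\frac1{(l+j+1)!}=\int_0^1\frac{t^l}{l!}\,\frac{(1-t)^j}{j!}\,\mathrm dt .
\]
This is the matrix of an inner product between two bases of the polynomials of degree less than $M$, so it is invertible. As $(2M)!\,\hat H$ has integer entries, $|\det\hat H|\ge((2M)!)^{-M}$. With $\norm{\hat H}\le M$, we get $\norm{\hat H^{-1}}\le M^{M-1}((2M)!)^M$, which proves (H).

Rational functions of degree $k$ approximate the exponential on $(-\infty,0]$ with an error that decays geometrically in $k$~\cite{CMV}. They are bounded on this half-line, and a small perturbation of the denominator makes the poles simple. This proves (R).

For any negative semidefinite matrix as in Theorem~\ref{thm:upper}, with bounded $r$ and $2^{-n}\le\epsilon\le 1/4$, the total cost is thus
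\[
 \bigO\big(n(\log\log\epsilon^{-1})^2\big),
\]
independently of $\norm A$. The term $\log\log n$ of~\cite{CKR} is absent simply because the rational approximant is evaluated exactly. The gain from Algorithm~\ref{alg} is in the dependence on $\epsilon$.

\subsection{Markov functions}\label{sec:markov}

Differentiating under the integral gives $f_{l+j+1}=-\int t^{l+j+2}\,\mathrm d\mu(x)$ with $t=1/(x-\lambda)$. For $u\in\R^M$ and $P(t)=\sum_ju_jt^j$, the assumption on $\mu$ yields
\[
 -u^TH_Mu=\int t^2P(t)^2\,\mathrm d\mu(x)\ge c_2\int_IP(t)^2\,\mathrm dt
\]
for a fixed compact interval $I$ of positive length and some $c_2>0$. The orthonormal Legendre polynomials on $I$ of degree less than $M$ have coefficients of size $2^{\bigO(M)}$. Expanding $P$ in them shows that the right-hand side is at least $2^{-\bigO(M)}\norm u^2$, which proves (H).

By~\cite[Section~6.2]{BR}, as used in~\cite[Section~6.2]{CKR}, there is a rational approximant of degree at most $k$ whose error on $[a,b]$ is at most
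\begin{equation}\label{eq:markov}
 4\norm f_\infty\exp\big(-k\pi^2/\ln(16b/a)\big).
\end{equation}
A small perturbation makes its poles simple and finite, which proves (R).

We can also treat the setting of the $\bigO(n\log^4n)$ bound in~\cite{CKR}. Let $f(z)=z^{-1/2}$ and $\E=[n^{-\eta},1]$, with $\eta>0$ and the absolute accuracy $\epsilon$ fixed. By~\eqref{eq:markov}, $k=\bigO(\log^2n)$ poles suffice. For bounded $r$, Theorem~\ref{thm:upper} gives $\bigO(n(\log\log n)^2)$ operations, of which $\bigO(n\log\log n)$ are nonscalar.

Conversely, let $A$ have spectrum in $[1,2]$ and let $n$ be large. Applying a method for $\E$ to $n^{-\eta}A$ and rescaling gives $A^{-1/2}v$ with accuracy $\epsilon n^{-\eta/2}$. Theorem~\ref{thm:main} then implies
\[
 (s+n)(T+n)=\Omega(n^2\log\log n).
\]
In this setting, no method has both linear storage and linear time, and for $s=\bigO(n)$ the optimal $T$ is $\Theta(n\log\log n)$.

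\subsection{Sign function}\label{sec:sign}

If $\rho$ approximates $z^{-1/2}$ on $[a^2,b^2]$ within $\epsilon/(2b)$, then $x\rho(x^2)$ approximates the sign function on $\E$ within $\epsilon/2$. A small perturbation makes its poles simple, finite and nonreal. This proves (R), and hence the upper bound.

For the lower bound, let $n'=\lfloor n/2\rfloor$, and let $A\in\R^{n'\times n'}$ be symmetric tridiagonal with spectrum in $[a^2,b^2]$. Write $A=\Gamma^T\Gamma$ with the bidiagonal Cholesky factor $\Gamma$. The matrix
\[
 \mathcal A=\begin{bmatrix}0&\Gamma\\ \Gamma^T&0\end{bmatrix}
 \qquad\text{satisfies}\qquad
 \mathrm{sign}(\mathcal A)\begin{bmatrix}0\\v\end{bmatrix}=\begin{bmatrix}\Gamma A^{-1/2}v\\0\end{bmatrix}.
\]
Its spectrum lies in $\E$, and it is tridiagonal after a perfect shuffle. If $n$ is odd, we append a diagonal entry $a$. Solving a system with $\Gamma$ needs fewer than $n$ stored numbers and multiplications, and $\norm{\Gamma^{-1}}\le1/a$.

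An $(s,T)$-method for the sign function thus yields an $(s+n,T+n)$-method of order $n'$ and accuracy $\epsilon/a$ for $z^{-1/2}$ on $[a^2,b^2]$. For small $\epsilon\ge2^{-n}$, we have $\max\{\epsilon/a,2^{-n'}\}\le\epsilon^{1/3}\le1/4$. Case 2 with accuracy $\epsilon^{1/3}$ gives the lower bound with a smaller constant $c$. Larger $\epsilon$ are handled as before.

\subsection{Rational and general analytic functions}

Let $\rho$ in~\eqref{eq:rho} be real on $\R$, with nonzero $c_1,\dots,c_k$ and no pole in an interval $\E$ of positive length. Then $H_k=W^T\diag(c_j(\xi_j-\lambda)^{-2})W$, where $W_{jl}=(\xi_j-\lambda)^{-l}$ is an invertible Vandermonde matrix. For $4\le k\le n/2$, Theorem~\ref{thm:lower} with $\epsilon=0$ shows that exact evaluation requires $(s+n)(T+n)\ge10^{-4}n^2\log k$. For bounded $r\ge 2$ and large $k$, the nonscalar count of Algorithm~\ref{alg}, setup included, is therefore optimal up to a constant for every such $\rho$.

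Finally, let $f$ be real analytic at an interior point of $\E$ and not rational near this point. By Kronecker's theorem~\cite[Chapter~I]{Salem}, a power series is rational if and only if its leading Hankel determinants eventually vanish. So $H_M$ is invertible for infinitely many $M$. By Theorem~\ref{thm:lower}, for every constant $C$ there is a fixed $\epsilon>0$ such that, for all large $n$, no method of accuracy $\epsilon$ has $s,T\le Cn$.

\section{Conclusions}

For products with vectors in exact arithmetic, and bounded HSS rank and leaf size, the factor $k^2$ in the complexity of~\cite{CKR} can be reduced to $\log^2k$, and to $\log k$ for nonscalar operations. Among algebraic methods with linear storage, the nonscalar count cannot be improved for the functions and accuracies of Theorem~\ref{thm:main}, even for tridiagonal matrices and with free preprocessing. Our constants are far too weak to constrain computations in double precision.

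Several gaps remain. The total operation count at linear storage is determined only up to a factor $\log k$. We do not know whether the trade-off is sharp when $s/n$ is large, and we have not determined the dependence on the spectral gap for the sign function at fixed accuracy. Algorithm~\ref{alg} extrapolates polynomials and may need high working precision. It would be useful to know whether a numerically stable algorithm can attain a cost per unknown that is sublinear in $k$.

\end{document}
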